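# Optimal Quantization of Least Mean Square Estimates Under Markov Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—The least mean square (LMS) algorithm with step size $\mu$ tracks a vector parameter that follows a finite Markov chain with transition matrix $I+\varepsilon Q$. We ask how reliably the current state can be recovered from the current estimate alone. We assume stationarity, positive transition rates, bounded i.i.d. regressors with nonsingular correlation matrix $A$, and independent Gaussian noise. For small $\mu\ge\varepsilon$, rounding to the nearest state has error probability at least of order $\varepsilon/\mu$. For two states, small $\varepsilon$, and $\varepsilon\le\mu\le c_0/\log(1/\varepsilon)$, we prove that the best quantizer has error probability of exact order
$$(\varepsilon/\mu)^k+\varepsilon\sqrt{\log(1/\varepsilon)/\mu},$$
where $k$ is the number of distinct eigenvalues of $A$ excited by a jump. For the limiting switching differential equation with two symmetric states, the least error is exponentially small in $k$ at every fixed ratio $\varepsilon/\mu$, provided the eigenvalues stay bounded away from zero. For any number of states, we find the exact order of the limiting error as $\varepsilon/\mu\to0$.

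**Index Terms**—Adaptive filtering, error probability, hidden Markov model, Markov moment problem, quantization, regime switching, tracking.

## I. INTRODUCTION

This paper concerns the information that a single LMS estimate carries about a parameter that jumps among finitely many values. Yin and Krishnamurthy [13] showed that when the jump probability and the step size are comparable, the interpolated estimates converge to the solution of the switching ordinary differential equation (ODE)
$$\dot x(t)=A(\theta(t)-x(t)).\tag{1}$$
To estimate the state of the chain, they rounded the LMS estimate to the nearest state. We ask what the best memoryless quantizer achieves.

### A. Motivation

After a jump, the estimate needs about $1/\mu$ steps to approach the new state, and rounding is wrong during part of that time. In one dimension this loss is unavoidable, since the estimate visits the same points in both directions.

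Suppose, however, that the jump excites two different eigenvalues of $A$. The estimate then leaves a state along one curve and returns along another. Its position reveals its destination long before it arrives. Eigenvalue spread, usually regarded as a defect of LMS, thus acts as memory. We determine how much this memory is worth.

### B. Main Results

Put $\rho=\varepsilon/\mu$. All results concern the stationary model of Section II, which has positive transition rates, bounded i.i.d. regressors, and Gaussian noise.

1) For two states, Section IV gives the order of the least error probability, uniformly over $\varepsilon\le\mu\le c_0/\log(1/\varepsilon)$ for small $\varepsilon$. Each additional excited eigenvalue gains a factor of order $\rho$, until a noise term takes over.

2) For (1) with two symmetric states, Section V bounds the least error below by $\frac14(1+148\lambda_1/\rho)^{-k}$ and above by $2(1+c\lambda_k/\rho)^{-k}$. Here $\lambda_1>\dots>\lambda_k$ are the excited eigenvalues, $c$ is absolute, and $k$ and $\rho$ are arbitrary.

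3) For any number of states, Section VI shows that the least error in (1) has order $\rho^k$ for $\rho\le1$, where $k$ is the smallest number of eigenvalues excited by a jump. The same order holds for LMS when $\mu$ is at most a sufficiently high power of $\rho$.

### C. Context

Khasminskii and Zeitouni [7] proved that the optimal filter of a slow chain has error of order $\varepsilon\log(1/\varepsilon)$. Khammassi *et al.* [6] and Zhao *et al.* [14] attained this order with linear recursions. Pambukyan and Nersisyan [10] found sharp constants for thresholded scalar averages. These linear schemes use one forgetting rate or one weighted average, followed by a prescribed decision rule, and their error bounds contain a term of order $\varepsilon$ times the memory length. We optimize over all decision rules and allow several forgetting rates. That term is then replaced by its $k$th power and a noise term. At $\mu=c_0/\log(1/\varepsilon)$, our formula returns the known order.

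Bakhtin *et al.* [2] studied the support and singularities of the stationary densities of (1) for two states in the plane. Our quantity is the overlap of those densities, in any dimension. We know of no earlier determination of its order for $k\ge2$.

The proofs use the principal representations of the Markov moment problem [8] and Jackson's classical device of taking powers of the Fejér kernel. One lower bound uses an entropy balance familiar in stochastic thermodynamics [3]. The tangency argument for several states is related to the bracket conditions of [1]. We do not use the mean square bound of [13], which needs correction; see Remark 3.3.

A prime on a vector or matrix denotes transposition. The letters $c$ and $K$ denote positive constants that may change between occurrences. Unless called absolute, they depend on the model, but not on $\varepsilon$, $\mu$, or $\rho$. We write $u\asymp v$ if $cv\le u\le Kv$. The longer proofs are in the Appendix.

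## II. FORMULATION

The observations are $y_n=\varphi_n'\theta_n+e_n$, $n\in\mathbb Z$.

### A. Assumptions on the Markov Chain

**(A1):** The chain $\{\theta_n\}$ is stationary, with distinct states $a_1,\dots,a_m\in\mathbb R^r$, $m\ge2$. Its transition matrix is $I+\varepsilon Q$, where $Q$ is a generator with $q_{ij}>0$ for $i\ne j$.

### B. Assumptions on the Signals

**(A2):** The regressors $\varphi_n$ are bounded and i.i.d., and $A=E\varphi_n\varphi_n'$ has smallest eigenvalue $\lambda>0$. The $e_n$ are i.i.d. $N(0,\sigma_e^2)$ with $\sigma_e>0$. The sequences $\{\theta_n\}$, $\{\varphi_n\}$, and $\{e_n\}$ are independent.

Define
$$k=\min_{i\ne j}\ \dim\operatorname{span}\{A^l(a_i-a_j):l\ge0\}.\tag{2}$$
The dimension in (2) counts the eigenspaces of $A$ on which $a_i-a_j$ has a nonzero projection. Label the states so that $a_1-a_2$ attains the minimum. Denote its nonzero projections by $v_1,\dots,v_k$, with eigenvalues $\lambda_1>\dots>\lambda_k$.

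### C. LMS Algorithm and Quantizers

For small $\mu$, let $\{\widehat\theta_n\}$ be the stationary solution of
$$\widehat\theta_{n+1}=\widehat\theta_n+\mu\varphi_n(y_n-\varphi_n'\widehat\theta_n).$$
A quantizer is a Borel map $\chi:\mathbb R^r\to\{a_1,\dots,a_m\}$, which may depend on the model, $\mu$, and $\varepsilon$. We study
$$\mathcal E(\mu,\varepsilon)=\inf_\chi P(\chi(\widehat\theta_0)\ne\theta_0),\qquad \mathcal E_0(\rho)=\inf_\chi P(\chi(x(0))\ne\theta(0)).$$
In the second expression, $\theta(\cdot)$ has generator $\rho Q$ and $(x(\cdot),\theta(\cdot))$ is the stationary solution of (1).

## III. REDUCTION TO A MOMENT PROBLEM

### A. The Estimate as a Function of the Past

For small $\varepsilon$, the matrix $Q_\varepsilon=\varepsilon^{-1}\log(I+\varepsilon Q)=Q+O(\varepsilon)$ is a generator. We may therefore take $\theta_n=\theta(\mu n)$, where $\theta(\cdot)$ has generator $\rho Q_\varepsilon$.

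Call $f(t)=\theta(-t)$, $t\ge0$, the *history*, and denote its jump times by $\tau_1<\tau_2<\cdots$, with $\tau_0=0$. Under either $\rho Q$ or $\rho Q_\varepsilon$, the history is a Markov chain whose transition rates lie in $[c\rho,K\rho]$. Set
$$X(f)=\int_0^\infty Ae^{-At}f(t)\,dt,\qquad J(f)=\sum_{j\ge1}e^{-\lambda\tau_j}.$$
The stationary solution of (1) satisfies $x(0)=X(f)$.

**Lemma 3.1:** Assume (A1) and (A2). Let $\mu$ be small and $2\le\kappa\le c/\mu$.

i) Given $f$ and the regressors, $\widehat\theta_0$ is Gaussian, with covariance between $\mu\sigma_e^2I/2$ and $\mu\sigma_e^2I$.

ii) Its conditional mean $M$ satisfies
$$E\big[|M-X(f)|^\kappa\mid f\big]^{1/\kappa}\le K\big(\sqrt{\kappa\mu}+\mu J(f)\big).$$

iii) If $\rho\le1$, then $Ee^{J(f)}\le K$ and $P(|\widehat\theta_0-X(f)|>K\sqrt{\kappa\mu})\le Ke^{-\kappa}$.

**Proposition 3.2:** Assume (A1) and (A2). For small $\mu$ and $\varepsilon\le\mu$, the nearest-state quantizer has error probability at least $c\rho$. Moreover, $E|\widehat\theta_0-\theta_0|^2\ge c\rho$.

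*Proof:* Fix a small $\eta>0$. With probability at least $c\rho$, we have $f(0)=a_2$, $\tau_1<\eta$, $f=a_1$ on $(\tau_1,1/\eta]$, and $J(f)\le K$. On this event $|X(f)-a_1|\le K\eta$. By Lemma 3.1, the state nearest to $\widehat\theta_0$ is then $a_1$ with conditional probability at least $1/2$. Both assertions follow. □

*Remark 3.3:* For $\varepsilon=\mu$, the mean square error therefore does not tend to zero, contrary to [13, Corollary 3.2]. The Gaussian error formulas in [13, Section V-A] likewise omit the errors that follow jumps. The difficulty lies in estimates (42) and (73) of that paper, which apply a one-step bound to the change of $\theta_n$ over a long interval. The ODE limit (1) is unaffected.

### B. Confusable Histories

A *$\delta$-confusion* is a measure on pairs of histories $(f,g)$ with two properties. Both marginals are dominated by the law of the history. For some fixed $i\ne j$, it is concentrated on
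$$\{f(0)=a_i,\ g(0)=a_j,\ |X(f)-X(g)|\le\delta\}.$$
Let $\Omega(\delta)$ be the supremum of the masses of such measures. We use the generator $\rho Q$ for $\mathcal E_0$ and $\rho Q_\varepsilon$ for $\mathcal E$.

**Lemma 3.4:** We have $\Omega(0)\le\mathcal E_0(\rho)\le\binom m2\Omega(0)$, and
$$\mathcal E(\mu,\varepsilon)\le\binom m2\Big[\Omega(2\delta)+2P\big(|\widehat\theta_0-X(f)|>\delta\big)\Big].\tag{3}$$

*Proof:* For a statistic $Y$, let $\nu_i=P(Y\in\cdot\,,\ f(0)=a_i)$. The least error based on $Y$ is the mass of $\sum_i\nu_i-\max_i\nu_i$. It lies between the largest mass of an overlap $\nu_i\wedge\nu_j$, $i<j$, and the sum of these masses. For $Y=X(f)$, the image of a $0$-confusion is dominated by an overlap, which gives the lower bound.

Conversely, draw $y$ from $\nu_i\wedge\nu_j$. Draw two histories from their conditional laws given $Y=y$ and the current states $a_i$ and $a_j$. For $Y=X(f)$, this gives a $0$-confusion. For $Y=\widehat\theta_0$, discard the pairs for which $y$ is farther than $\delta$ from $X(f)$ or $X(g)$. □

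### C. Exponential Sums

We code $a_1$ by $+1$ and $a_2$ by $-1$. For a history taking only these values,
$$X(f)=\frac{a_1+a_2}2+\frac12\sum_{i=1}^k\lambda_iv_i\int_0^\infty e^{-\lambda_it}f(t)\,dt.\tag{4}$$
Thus $X(f)$ records the integrals of $f$ against $\mathcal T=\operatorname{span}\{e^{-\lambda_1t},\dots,e^{-\lambda_kt}\}$.

**Lemma 3.5:** Let $0\le n\le k-1$, and let $z_1,\dots,z_n$ be real numbers, not necessarily distinct. There is a probability measure $\omega$ on $[\lambda_k,\lambda_1]$ such that the function $\prod_j(z_j-t)\int e^{-st}\omega(ds)$ belongs to $\mathcal T$.

*Proof:* Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n+1})$ and $Z=\operatorname{diag}(z_1,\dots,z_{n+1})$, with $z_{n+1}=t$. The Harish-Chandra–Itzykson–Zuber formula [5] states that
$$\det(e^{-\lambda_iz_j})=C_n\prod_{i<j}(\lambda_i-\lambda_j)(z_j-z_i)\int e^{-\operatorname{tr}(\Lambda UZU^*)}\,dU,\tag{5}$$
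where $C_n>0$ and $dU$ is Haar measure on the unitary group. The coefficient of $t$ in the trace is a convex combination of the $\lambda_i$. This proves the lemma for distinct $z_j$. The general case follows by taking a weak limit of the measures $\omega$. □

## IV. ERROR PROBABILITY FOR TWO REGIMES

**Theorem 4.1:** Assume (A1) and (A2), with $m=2$. There are $c_0,\varepsilon_0>0$ such that, uniformly for $\varepsilon\le\varepsilon_0$ and $\varepsilon\le\mu\le c_0/\log(1/\varepsilon)$,
$$\mathcal E(\mu,\varepsilon)\asymp\Big(\frac\varepsilon\mu\Big)^k+\varepsilon\sqrt{\frac{\log(1/\varepsilon)}\mu}.\tag{6}$$

The upper bound rests on a deterministic separation property. Put
$$W(f)=\prod_{j=1}^k\min(\tau_j-\tau_{j-1},1).$$

**Lemma 4.2:** Let $m=2$. There is $K_1$ with the following property. If $f(0)\ne g(0)$ and $|X(f)-X(g)|\le\delta$, then at least one of the two histories satisfies
$$W\le K_1\max(\delta,e^{-\lambda\tau_k/2}).\tag{7}$$
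For $\rho\le1$ and small $\delta$, the probability of (7) is at most $K(\rho^k+\rho\delta)$.

**Lemma 4.3:** Assume (A1) and (A2), with any $m$, and let $\rho\le1$. Then $\mathcal E_0(\rho)\ge c\rho^k$. For small $\mu$, also $\mathcal E(\mu,\varepsilon)\ge c\rho^k$.

*Proof of Theorem 4.1:* Take $\kappa=\log(1/\varepsilon)$ and $\delta=K\sqrt{\kappa\mu}$. For small $c_0$, Lemmas 3.1, 3.4, and 4.2 give $\mathcal E\le K(\rho^k+\rho\delta+\varepsilon)$. This is the upper bound.

Lemma 4.3 gives the first term of the lower bound. For the second, put $H=\lfloor c_1\sqrt{\log(1/\varepsilon)/\mu}\rfloor$. For $0\le h\le H$, let $G_h$ be the event that $\theta_n=a_1$ for $-H\le n\le-h$ and $\theta_n=a_2$ for $-h<n\le0$. These events are disjoint. Since $\varepsilon H\le K$, we have $P(G_0)\ge c$ and $P(G_h)\ge c\varepsilon$ for $h\ge1$.

The regressors and the states before time $-H$ have the same law under every $G_h$. Condition on them. By (11) in the Appendix, the laws of $\widehat\theta_0$ under $G_h$ and $G_0$ are Gaussian, with a common covariance at least $c\mu I$ and with means differing by at most $K\mu H$. Their likelihood ratio has second moment at most $e^{K\mu H^2}\le\varepsilon^{-1/4}$ if $c_1$ is small. The Cauchy–Schwarz inequality gives, for every quantizer,
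$$P(\chi(\widehat\theta_0)=a_2\mid G_h)^2\le\varepsilon^{-1/4}P(\chi(\widehat\theta_0)=a_2\mid G_0).$$
If the error of $\chi$ is at most $\varepsilon^{1/3}$, the right side is at most $1/4$ for small $\varepsilon$. Then $\chi$ errs with probability at least $1/2$ given each $G_h$, $h\ge1$, so its error is at least $c\varepsilon H$. Otherwise, its error exceeds $\varepsilon^{1/3}\ge\varepsilon H$, because $\mu\ge\varepsilon$. □

*Remark 4.4:* The proof supplies a quantizer of optimal order. For each state, form the set of points $X(f)$ with $f(0)$ equal to that state and $f$ violating (7) at level $3\delta$. The two sets are at least $3\delta$ apart. Choose the state whose set is nearer to $\widehat\theta_0$.

## V. DEPENDENCE ON THE NUMBER OF MODES

The constants in (6) depend on $A$, so (6) says little when $\varepsilon=\mu$. For the limit system, we obtain bounds that are uniform in the spectrum and the dimension.

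**Theorem 5.1:** Let $m=2$ and $q_{12}=q_{21}=1$. There is an absolute $c>0$ such that, for every positive definite $A$, every $a_1\ne a_2$, and every $\rho>0$,
$$\frac14\Big(1+\frac{148\lambda_1}\rho\Big)^{-k}\le\mathcal E_0(\rho)\le2\Big(1+\frac{c\lambda_k}\rho\Big)^{-k}.\tag{8}$$
More precisely, the lower bound can be strengthened to
$$\mathcal E_0(\rho)\ge\max\Big\{\frac14\exp\Big(-\sum_{i=1}^k\frac{\lambda_i}\rho\Big),\ 74^{-k}\prod_{i=1}^k\Big(1+\frac{\lambda_i}\rho\Big)^{-1}\Big\}.\tag{9}$$

**Corollary 5.2:** Under (A1), (A2), and the conditions of Theorem 5.1, for every fixed $\rho>0$,
$$\limsup_{\mu\to0}\mathcal E(\mu,\rho\mu)\le2(1+c\lambda_k/\rho)^{-k}.$$

*Proof:* By Lemma 3.1 i)–ii) and $Q_\varepsilon\to Q$, the pair $(\widehat\theta_0,\theta_0)$ converges weakly to $(x(0),\theta(0))$. Total variation distance is lower semicontinuous under weak convergence, so the overlap is upper semicontinuous. □

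## VI. SEVERAL REGIMES

With more than two states, different eigenspaces may see different scalar signals, and the sign arguments for two states no longer apply. The exponent is nevertheless given by (2).

**Theorem 6.1:** Assume (A1) and (A2). Then $\mathcal E_0(\rho)\asymp\rho^k$ for $0<\rho\le1$. Moreover, there is $\alpha>0$, depending on the model, such that for small $\mu$ and $\varepsilon\le\mu$,
$$c\rho^k\le\mathcal E(\mu,\varepsilon)\le K(\rho^k+\mu^\alpha).\tag{10}$$

No general position assumption is made on the states or the eigenvalues.

## VII. EXAMPLES

### A. Two Taps and the Cost of Whitening

Let $\varphi_n=(\pm1,\pm\sqrt2)'$ with independent fair signs, $a_1=(0,0)'$, and $a_2=(1,1)'$. After a long sojourn, the solution of (1) travels to $a_1$ near the curve $x_2=x_1^2$, and to $a_2$ near $1-x_2=(1-x_1)^2$.

Take $\mu=\varepsilon^{2/3}$. Rounding has error at least $c\varepsilon^{1/3}$, whereas the best quantizer has error of order $\varepsilon^{2/3}\sqrt{\log(1/\varepsilon)}$. If the regressors are first whitened, then $k=1$, and every quantizer has error at least $c\varepsilon^{1/3}$.

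### B. Long Filters With $\varepsilon=\mu$

Let the $r$ regressor components be independent, bounded, and centered, with distinct variances in $[1,2]$. Take two states with $q_{12}=q_{21}=1$, and suppose that $a_1-a_2$ has no zero component. Then $k=r$, and (8) gives
$$\tfrac14\,297^{-r}\le\mathcal E_0(1)\le2(1+c)^{-r}.$$
In contrast, rounding in the limit system errs whenever $\tau_1<0.1$ and $\tau_2>2$, since every integral in (4) then has the sign opposite to $f(0)$. Its error is at least $0.1e^{-2}$ for every $r$.

## VIII. CONCLUSION

An LMS estimate can identify the current regime much more reliably than its distance from the parameter suggests. The gain is governed by the number of distinct eigenvalues excited by a jump. We found the exact order of the error for two states, and the exact limiting exponent for any number of states. The sharp noise term in (10), forbidden transitions, and regressors that depend on the regime are not treated here.

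## APPENDIX: PROOFS OF RESULTS

### A. Proof of Lemma 3.1

Take $\mu|\varphi_n|^2\le1$. Put $\Phi_1=I$ and $\Phi_{j+1}=\Phi_j(I-\mu\varphi_{-j}\varphi_{-j}')$. Then $\|\Phi_j\|\le1$ and $E\|\Phi_j\|^2\le r(1-\mu\lambda)^{j-1}$, and
$$\widehat\theta_0=\mu\sum_{j\ge1}\Phi_j\varphi_{-j}(\varphi_{-j}'\theta_{-j}+e_{-j}).\tag{11}$$
The matrices
$$\Phi_j\Phi_j'-\Phi_{j+1}\Phi_{j+1}'=\mu(2-\mu|\varphi_{-j}|^2)\Phi_j\varphi_{-j}\varphi_{-j}'\Phi_j'$$
sum to $I$. This proves i).

For ii), condition on $f$. Start the recursions
$$M_{n+1}=M_n+\mu\varphi_n\varphi_n'(\theta_n-M_n),\qquad x_{n+1}=x_n+\mu A(\theta_n-x_n)$$
from zero at time $-n_0$. The $x_n$ are uniformly bounded, and
$$M_n-x_n=\mu\sum_{l=-n_0}^{n-1}(I-\mu A)^{n-1-l}(\varphi_l\varphi_l'-A)(\theta_l-M_l).$$
For real martingale differences and $\kappa\ge2$, one has $\|\sum\xi_l\|_\kappa^2\le(\kappa-1)\sum\|\xi_l\|_\kappa^2$ [11]. Applied to each coordinate, this yields
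$$\|M_n-x_n\|_\kappa\le K\sqrt{\kappa\mu}\,\Big(1+\max_{l<n}\|M_l-x_l\|_\kappa\Big).$$
For small $\kappa\mu$, induction bounds the left side by $2K\sqrt{\kappa\mu}$. Let $n_0\to\infty$ and use Fatou's lemma. The limit of $x_0$ is $\sum_{j\ge1}\mu A(I-\mu A)^{j-1}f(\mu j)$.

Replacing these weights by $e^{-\mu(j-1)A}-e^{-\mu jA}$ changes the sum by at most $K\mu$. The result differs from $X(f)$ only through cells $[\mu(j-1),\mu j]$ that contain a jump, and hence by at most $K\mu J(f)$. This proves ii).

For $\rho\le1$, the jumps form a subset of a Poisson process of rate $K$. Hence
$$Ee^{J(f)}\le\exp\Big(K\int_0^\infty\big(\exp(e^{-\lambda t})-1\big)\,dt\Big)\le K.$$
Thus $P(J(f)>\kappa)\le Ke^{-\kappa}$. On the complementary event, use ii), Markov's inequality, and the Gaussian tail bound from i). This proves iii). □

### B. Proof of Lemma 4.2

*Step 1: A test function.* Denote the jump times of $f$ and $g$ by $\tau_i$ and $\sigma_i$. If $\min(\tau_k,\sigma_k)\le4k+2$, then (7) holds for large $K_1$. Otherwise, there is $R\in\{0,2,\dots,4k\}$ such that neither history jumps in $(R,R+2)$.

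Let $f$ have $j$ jumps and $g$ have $n$ jumps in $[0,R]$. By exchanging the histories and changing signs, assume that $n\le j\le k-1$ and $f(0)=1$. Apply Lemma 3.5 with the zeros
$$\sigma_1,\dots,\sigma_n,\quad\tau_{j+1},\dots,\tau_{k-1},$$
together with $R+2$ if $j-n$ is odd. There are at most $k-1$ zeros. Divide the resulting function by $\prod(1+z)$, taken over these zeros, and call it $p$.

The function $p$ has the sign of $-g$ before $R+2$, and the sign of $f$ between $R+2$ and $\tau_k$. Hence $p(f-g)\ge0$ on $[0,\tau_k]$.

Also $|p(t)|\le(1+t)^ke^{-\lambda t}$ for $t\ge0$. The coefficients of $p$ are therefore bounded, and (4) gives $|\int p(f-g)|\le K\delta$. On $[0,R+1]$ we have $|p|\ge c|\Pi|$, where $\Pi(t)=\prod_{i\le n}(\sigma_i-t)$. Consequently,
$$\int_{[0,R+1]\cap\{f\ne g\}}|\Pi(t)|\,dt\le K(\delta+e^{-\lambda\tau_k/2}).\tag{12}$$

*Step 2: A lower bound for the integral.* For $1\le i\le n+1$, put $b_i=\min(\tau_i-\tau_{i-1},1)$ and $u_i=\tau_{i-1}+sb_i$, where $s\in[1/3,2/3]$. Then $u_i\le R+1$, and $|u_i-u_l|\ge b_l/3$ for $l\ne i$. The divided difference formula gives
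$$\sum_{i=1}^{n+1}\frac{\Pi(u_i)}{\prod_{l\ne i}(u_l-u_i)}=1.$$
The numerator has the sign of $-g(u_i)$, and the denominator that of $f(u_i)$. A term can thus be positive only if $f(u_i)\ne g(u_i)$. It follows that
$$\sum_i b_i|\Pi(u_i)|\,I_{\{f(u_i)\ne g(u_i)\}}\ge3^{-n}\prod_{l=1}^{n+1}b_l\ge3^{-n}W(f).$$
Integration over $s$ bounds the left side of (12) below by $3^{-k}W(f)$. This proves (7).

*Step 3: Probabilities.* Any $i\le k$ of the first $k$ holding times have joint density at most $K\rho^i$. The subset of $[0,1]^i$ on which the product of the coordinates is at most $\eta<1$ has volume at most $K\eta\log^{i-1}(e/\eta)$. Splitting according to which holding times are less than one, we get
$$P(W\le\eta)\le K\sum_{i=1}^k\rho^i\eta\log^{i-1}(e/\eta)\le K(\rho\eta+\rho^k).$$
The last inequality holds because the terms form a geometric progression, whose largest term is the first or the last.

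Finally, Markov's inequality gives
$$P(W\le K_1e^{-\lambda\tau_k/2})\le K\rho^k\Big(\int_0^\infty\frac{e^{-\lambda t/4}}{\sqrt{\min(t,1)}}\,dt\Big)^k\le K\rho^k.\qquad\square$$

### C. Proof of Lemma 4.3

*Step 1: Two histories with equal moments.* This step is the classical theorem on principal representations [8], whose short proof we include. Let $\Sigma_T=\{0<\tau_1<\dots<\tau_k<T\}$. For $\tau\in\Sigma_T$, let $s_\tau$ be the $\pm1$-valued function on $[0,T]$ that starts at $+1$ and changes sign at each $\tau_j$. Put
$$\Psi(\tau)=\Big(\int_0^Te^{-\lambda_it}s_\tau(t)\,dt\Big)_{i\le k},\qquad D(\tau)=|\det(e^{-\lambda_i\tau_j})|.$$
The absolute Jacobian of $\Psi$ is $2^kD$, which is positive by (5).

A difference $s_\tau-s_\sigma$ has at most $k-1$ sign changes. Indeed, $k$ sign changes would force both functions to alternate, oppositely, at $k+1$ points, and one of them would need $k+1$ jumps. By Lemma 3.5, a nonzero difference is not orthogonal to $\mathcal T$. Hence $\Psi$ is injective.

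Let $Z_T$ be the symmetric convex set of moment vectors of all functions $[0,T]\to[-1,1]$. A boundary point of $\Sigma_T$ gives a function with fewer than $k$ sign changes. That function is the sign of a member of $\mathcal T$, so its moment vector lies on the boundary of $Z_T$. Thus $\Psi(\Sigma_T)$ is open and relatively closed in the interior of $Z_T$, and equals that interior.

The equation $\Psi(\tau^*)=-\Psi(\tau)$ now defines an involution of $\Sigma_T$ that preserves $D(\tau)\,d\tau$. The functions $s_\tau$ and $-s_{\tau^*}$ have equal moments and opposite initial signs.

*Step 2: A determinant estimate.* We claim that
$$V_T:=\frac{\int_{\Sigma_T}D}{\sup_{\Sigma_T}D}\ge\frac1{k5^k\prod_i(\lambda_i+k/T)}.\tag{13}$$
Let $b=k/T$. For $p\in\mathcal T$, put $\psi=bp-\dot p$. For $s<t$,
$$p(s)-e^{-b(t-s)}p(t)=\int_s^te^{-b(u-s)}\psi(u)\,du.\tag{14}$$
Let $S$ denote the shift by $1/b$. The operator $\prod_i(S-e^{-\lambda_i/b})$ annihilates $\mathcal T$, and the absolute values of its coefficients sum to at most $2^k$. Apply it in the variable $s$, at $s=0$, to (14) with $t=T$. This gives $(1-1/e)^k|p(T)|\le2^k\int_0^T|\psi|$. By (14) again,
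$$\sup_{[0,T]}|p|\le5^k\int_0^T|\psi|.\tag{15}$$

In the determinant $D(\tau)$, use (14) to replace column $j<k$ by an integral over $(\tau_j,\tau_{j+1})$. Then apply (15) to the determinant as a function of its last node. The result is
$$D(\tau)\le5^k\prod_i(\lambda_i+b)\int_{\substack{u_j\in(\tau_j,\tau_{j+1}),\ j<k\\ u_k\in(0,T)}}D(u)\,du.$$
Each unordered set of nodes occurs at most $k$ times in this integral. This proves (13).

*Step 3: A confusion.* Generate the history by a Poisson clock of rate $\beta\rho$ and a transition matrix with all entries at least $c$, where $\beta$ is a constant. The first $k+1$ rings $(\tau,T)$ have density $(\beta\rho)^{k+1}e^{-\beta\rho T}$.

Weight this density by $\gamma D(\tau)/\sup_{\Sigma_T}D$. Set $f=s_\tau$ and $g=-s_{\tau^*}$ on $[0,T)$, and continue both by the same independent stationary history. By Step 1, both marginals are dominated by the law of the history if $\gamma>0$ is a small constant, and $X(f)=X(g)$. Hence
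$$\Omega(0)\ge\gamma\int_0^\infty(\beta\rho)^{k+1}e^{-\beta\rho T}V_T\,dT.\tag{16}$$
By (13), $V_T\ge c$ for $T\ge1$. The right side is therefore at least $c\rho^k$ for $\rho\le1$. This proves the assertion about $\mathcal E_0$.

For LMS, keep only the continuations with $J\le K$, which retains at least half the mass. Then $J(f),J(g)\le K$. By Lemma 3.1 i)–ii), the conditional density of $\widehat\theta_0$ given either history is at least $c\mu^{-r/2}$ on the ball of radius $\sqrt\mu$ about $X(f)=X(g)$. Integration against the confusion gives an overlap of mass at least $c\rho^k$. □

### D. Proof of Theorem 5.1

*Step 1: Lower bounds.* For the symmetric chain, we may take $\beta=2$ and $\gamma=2^{-k-1}$ in (16). Restrict that integral to $T\ge k/\rho$ and use (13):
$$\mathcal E_0(\rho)\ge\frac{e^{-2k}\rho^k}{2k5^k\prod_i(\lambda_i+\rho)}\ge74^{-k}\prod_i(1+\lambda_i/\rho)^{-1}.$$

For the other bound, let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. By (4), system (1) is equivalent to $\dot Y=\Lambda(s\mathbf 1-Y)$, where $s=\pm1$ is the chain. Add the noise $\sqrt2\,\eta\,dw$, with $w$ an independent standard Brownian motion. The stationary conditional densities $P_\pm$ satisfy
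$$0=-\operatorname{div}\big(\Lambda(\pm\mathbf 1-y)P_\pm\big)+\eta^2\Delta P_\pm+\rho(P_\mp-P_\pm).$$
They are convolutions of compactly supported laws with a nondegenerate Gaussian law, which justifies integration by parts. Multiply by $\log P_\pm$, integrate, and add:
$$\rho\int(P_+-P_-)\log\frac{P_+}{P_-}=2\operatorname{tr}\Lambda-\eta^2\sum_\pm\int\frac{|\nabla P_\pm|^2}{P_\pm}.$$
One of the two relative entropies is thus at most $\operatorname{tr}\Lambda/\rho$. Two probability laws with relative entropy $d$ have overlap at least $e^{-d}/2$ [12, Lemma 2.6]. Let $\eta\to0$ and use upper semicontinuity of the overlap. Since each state has probability $1/2$, (9) follows.

The lower bound in (8) follows from $e^u\le1+2u$ for $0\le u\le1$, and $74(1+u)\le148u$ for $u\ge1$.

*Step 2: A rapidly decreasing weight.* Rescale time so that $\lambda_k=1$; the jump rate becomes $\varrho=\rho/\lambda_k$. Fix positive integers $n,N$ with $n(8N-7)\le k$. Put
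$$b=16nN,\qquad t_j=b\sin^2(j\pi/N),\qquad F(t)=\prod_{j=1}^{N-1}(1-t/t_j).$$
The standard trigonometric identities give
$$F(b\sin^2\phi)=\Big(\frac{\sin N\phi}{N\sin\phi}\Big)^2,\qquad\prod_jt_j=N^2(b/4)^{N-1},\qquad\sum_j\frac1{t_j}=\frac{N^2-1}{3b}.$$
Use the first for $t\le b$ and the second for $t\ge b$. They yield $|F(t)|\le be^{2Nt/b}/(N^2t)$ for all $t>0$. The third yields $F(t)\ge1-1/(48n)$ for $0\le t\le1/N$. Therefore $G(t)=F(t)^{8n}e^{-t}$ satisfies
$$G(t)\ge\frac14\quad(0\le t\le1/N),\qquad G(t)\le\Big(\frac{16n}{Nt}\Big)^{8n}\quad(t>0).\tag{17}$$

*Step 3: A necessary condition for confusion.* Suppose that $X(f)=X(g)$ and $f(0)\ne g(0)$. Assume that $f$ jumps no later than $g$ and that $f(0)=1$. Since $8n(N-1)+n-1\le k-1$, Lemma 3.5 gives
$$p(t)=H(t)G(t)\prod_{j<n}(1-t/\tau_j)\in\mathcal T,$$
with $H$ positive and nonincreasing.

We have $p(f-g)\ge0$ on $[0,\tau_n]$, and $p(f-g)=2|p|$ on $[0,\tau_1)$. Since $\int p(f-g)=0$, it follows that $\int_0^{\tau_1}|p|\le\int_{\tau_n}^\infty|p|$. By monotonicity, the same inequality holds with $H$ removed.

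Put $x_j=N\tau_j$. By (17),
$$\frac{\min(x_1,1)}{4n}\le\frac{(16n)^{8n}x_n^{-7n}}{7n\prod_{j<n}x_j}.$$
Thus either $x_n\le n$, or $x_n>n$ and
$$1\le\frac{(16n)^{8n}x_n^{1-7n}}{x_1\prod_{j<n}x_j}.\tag{18}$$

Bound the indicator of (18) by the fourth root of its right side. Integration over $x_1,\dots,x_{n-1}$, in that order, produces the denominators $(3j-1)/4\ge j/2$. The set of ordered vectors satisfying one of the two alternatives therefore has volume at most
$$\frac{n^n}{n!}+\frac{(16n)^{2n}2^{n-1}}{(n-1)!}\int_n^\infty x^{-n-3/4}\,dx\le K_0^n,$$
with $K_0$ absolute.

The density of $(x_1,\dots,x_n)$ is at most $(\varrho/N)^n$, and this vector is independent of $f(0)$. Every pair in a $0$-confusion has a member in the set just estimated. Hence
$$\mathcal E_0(\rho)=\Omega(0)\le(K_0\varrho/N)^n.\tag{19}$$

*Step 4: Choice of $n$ and $N$.* If $K_0\varrho\le1/2$, take $N=1$ and $n=k$. Then (19) is at most $(1+1/(2K_0\varrho))^{-k}$.

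Otherwise, take $N=\lceil2K_0\varrho\rceil\le4K_0\varrho$ and $n=\lfloor k/(8N)\rfloor$. Then
$$\mathcal E_0(\rho)\le2^{-n}\le2\exp\Big(-\frac{k\log2}{32K_0\varrho}\Big),$$
which also holds trivially when $n=0$. Both cases give (8). □

### E. Proof of Theorem 6.1

The lower bounds are Lemma 4.3. For the upper bounds, we show that there is $\alpha_1>0$ such that
$$\Omega(\delta)\le K(\rho^k+\delta^{\alpha_1}),\qquad\rho\le1,\quad\delta\ge0.\tag{20}$$
The theorem then follows from Lemma 3.4 and Lemma 3.1 iii) with $\kappa=\log(1/\mu)$.

A *word with $j$ jumps* is a sequence $w=(i_0,\dots,i_j)$ of state indices with distinct neighbors. Put $d_l=a_{i_l}-a_{i_{l-1}}$ and
$$\Psi_w(\tau)=a_{i_0}+\sum_{l=1}^je^{-A\tau_l}d_l.$$
If $f$ begins with $w$, then
$$|X(f)-\Psi_w(\tau_1,\dots,\tau_j)|\le Ke^{-\lambda\tau_{j+1}}.\tag{21}$$
In the variables $u_l=e^{-\tau_l}$, the map $\Psi_w$ extends continuously to $C_j=\{1\ge u_1\ge\dots\ge u_j\ge0\}$. Denote its image by $S_w$.

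Let $w$ and $\bar w$ have $j$ and $n$ jumps. We consider two cases:

- (a) $n<j\le k$, and $Z$ is a fixed closed ball about zero;
- (b) $n=j<k$, the initial states differ, and $Z=\{0\}$.

We first prove that, in both cases, there is $\alpha_2>0$ such that
$$\sup_{z\in Z}\operatorname{vol}\{u\in C_j:\operatorname{dist}(\Psi_w(u)+z,S_{\bar w})\le\eta\}\le K\eta^{\alpha_2}.\tag{22}$$
In dimension zero, a point has volume one. The case $j=0$ is then immediate.

*Step 1: The set in (22) is null when $\eta=0$.* For each difference $d$ of distinct states, the curve $e^{-At}d$ spans a space of dimension at least $k$. Given at most $k$ such differences $d_l$, we can therefore choose times $t_l$ successively so that the vectors $e^{-At_l}d_l$ are independent. By analyticity, they are independent for almost all choices of times.

It follows that $\Psi_w$ is an immersion almost everywhere. In case (a), $S_{\bar w}$ is a finite union of smooth images of open faces of dimension less than $j$. The area formula gives the assertion.

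In case (b), suppose that the set has positive volume. The critical values of $\Psi_{\bar w}$ and the images of the proper faces have zero $j$-dimensional Hausdorff measure. Two smooth $j$-dimensional submanifolds have equal tangent spaces at almost every point of their intersection. Hence the two parametrized surfaces have a common tangent space at $x=\Psi_w(\tau)$ for a set of $\tau$ of positive volume.

The sum of the partial derivatives of $\Psi_w$ in the variables $\tau_l$ is $-A(x-a_{i_0})$. The analogous identity holds for $\bar w$. The common tangent space thus contains $Ad$, where $d$ is the difference of the two initial states. Since $A$ is invertible,
$$d\wedge e^{-A\tau_1}d_1\wedge\dots\wedge e^{-A\tau_j}d_j=0$$
on a set of positive volume, and hence on all of $\mathbb R^j$. Applying $e^{-At}$ shows that $e^{-At}d,e^{-At_1}d_1,\dots,e^{-At_j}d_j$ are dependent for all choices of times. This is impossible, because $j+1\le k$.

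*Step 2: Proof of (22).* By Step 1 and compactness of $Z$, the supremum in (22) tends to zero with $\eta$.

The sets in (22) form a definable family in the real field with all real power functions. This structure is o-minimal and polynomially bounded [9]. We use two consequences [4]. In a definable family of subsets of $\mathbb R$, the number of components is uniformly bounded. Also, a definable function that tends to zero as $\eta\downarrow0$ is $O(\eta^a)$ for some $a>0$.

Call the set in (22) $B_j$. Given $h>0$, define $B_{l-1}$ recursively as the set of points over which the fiber of $B_l$, in the last coordinate, contains an interval of length $h$. Then
$$h\operatorname{vol}B_{l-1}\le\operatorname{vol}B_l\le\operatorname{vol}B_{l-1}+Kh.$$
Let $h(\eta)$ be the supremum of the $h$ for which $B_0$ is nonempty for some $z$, or zero if there is no such $h$. This function is definable. It tends to zero by the left inequality, so $h(\eta)=O(\eta^a)$. The right inequality with $h=h(\eta)+\eta$ proves (22).

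*Step 3: Separation of time scales.* Fix $B\ge2$ with $\alpha_2\lambda B\ge k+1$. Let $\ell\ge1$ be an integer. Consider histories $f$ and $g$, with jump times $\tau_i$ and $\sigma_i$, such that
$$f(0)\ne g(0),\qquad\max(\tau_k,\sigma_k)\ge\ell,\qquad|X(f)-X(g)|\le e^{-\lambda\ell}.\tag{23}$$
One of the intervals $[L,BL)$, with $L=\ell B^{-s}$ and $1\le s\le2k+1$, contains none of the first $k$ jump times of either history.

Among these first $k$ jumps, let $f$ have $j$ and $g$ have $n$ before $L$, with words $w$ and $\bar w$. Exchange the histories so that $n\le j$. By (23), $n<k$. Then (21) gives
$$\tau_j<L,\qquad\operatorname{dist}(\Psi_w(\tau_1,\dots,\tau_j)+z,S_{\bar w})\le Ke^{-\lambda BL}.\tag{24}$$
Here $z=0$ if $j<k$. If $j=k$, then $z=X(f)-\Psi_w(\tau)$, which is bounded and depends only on $w$ and the history from $\tau_{k+1}$ onward.

For fixed $z$, (22) and $d\tau\le e^{kL}du$ show that the set of times satisfying (24) has volume at most $Ke^{-L}$.

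If $j<k$, event (24) therefore has probability at most $Ke^{-L}$. Its intersection with $\{\tau_k<\ell+1\}$ has probability at most $K\rho^k(\ell+1)^ke^{-L}$.

If $j=k$, the density of $(\tau_1,\dots,\tau_{k+1})$ for each word is at most $K\rho^{k+1}e^{-c\rho\tau_{k+1}}$. Given that word and $\tau_{k+1}$, the later history is independent of $\tau_1,\dots,\tau_k$. Integrating first over these $k$ times bounds the probability of (24) by $K\rho^ke^{-L}$.

Let $\mathcal N_\ell$ be the union of the events (24) over all choices of $s$ and all pairs of words in cases (a) and (b). Every pair satisfying (23) has a member in $\mathcal N_\ell$. Since $L\ge\ell B^{-2k-1}$,
$$P(\mathcal N_\ell)\le Ke^{-c\ell},\qquad P(\mathcal N_\ell,\ \tau_k<\ell+1)\le K\rho^ke^{-c\ell}.$$

*Step 4: Summation.* We may assume $\delta\le e^{-\lambda}$. Put $\ell_0=\lfloor\lambda^{-1}\log(1/\delta)\rfloor$, with $\ell_0=\infty$ if $\delta=0$. Split a $\delta$-confusion according to $T=\max(\tau_k,\sigma_k)$.

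The part with $T<1$ has mass at most $K\rho^k$. For $1\le\ell<\ell_0$, the part with $\ell\le T<\ell+1$ has mass at most $K\rho^ke^{-c\ell}$. The part with $T\ge\ell_0$ has mass at most $Ke^{-c\ell_0}$. Summing these bounds proves (20). □
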